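# Communicationless Contingency Control from States with a Centralized Safety Margin: The Asymptotically Optimal Acceleration among Obstacles in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contingency Model-based Control (CMC) keeps a swarm of double integrators free of collisions without communication, provided that its optimization problems are initially feasible. This can fail at states that a centralized controller handles with no effort. This paper replaces the hypothesis by one that does not refer to the algorithm: some centralized controller with acceleration $\alpha$ could keep the agents safe if their radius were enlarged from $\rho$ to $\rho+\varepsilon$, where $\varepsilon\le\rho/2$. The agents are identical, have speed limit $\bar v$, share a clock and a coordinate frame, and sense nearby agents and static obstacles exactly. A modified CMC scheme is shown to be recursively feasible and collision-free in continuous time from every such initial state, whenever its acceleration bound exceeds
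$$\alpha+\frac{\bar v\sqrt\alpha}{(128\rho\varepsilon)^{1/4}} .$$
Its sampling time and finite sensing range are chosen independently of the number of agents. The original CMC needs an acceleration of order $\bar v^2/\varepsilon$ under fast sampling. For worst-case obstacles in three dimensions, the new bound is nearly optimal among all finite-range controllers, even those that exchange one round of messages per step. It is tight within a factor of six if $\varepsilon\le\rho/20$ and $\bar v^4\ge8\alpha^2\rho\varepsilon$, and its constant is exact as $\bar v\to\infty$ and then $\varepsilon/\rho\to0$.

## I. INTRODUCTION

Safety theorems for robot swarms usually state that a controller which is feasible at the start remains feasible forever. The strength of such a theorem depends on how many initial states it covers. A natural benchmark is the set of states from which collisions can be avoided at all. This paper determines how much acceleration agents with local information need in order to meet that benchmark, up to a small clearance.

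### A. Centralized Approaches

The states that a centralized controller can keep safe form the viability kernel [2]. Safe motions may be computed by mixed-integer programming [3] or by linearizing the separation constraints [4]. A given motion may then be slowed down by time scaling [5]. Linearization and time scaling are both used below.

### B. Decentralized Approaches

Agents that exchange their plans can separate them by planes. Park et al. [6] obtain recursive feasibility and continuous-time safety in this way. Their closest-point choice of the normal vector is adopted in Section IV.

Two further ideas are taken from distributed computing. Floréen et al. [7] approximate linear programs by averaging the solutions of overlapping local subproblems. Lower bounds that rest on indistinguishable neighborhoods go back at least to Linial [8].

### C. Approaches without Communication

Optimal Reciprocal Collision Avoidance (ORCA) keeps relative velocities outside truncated velocity obstacles [9]. Jankovic and Santillo [10] use braking proportional to velocity to prove that barrier constraints are feasible.

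The starting point of this paper is the CMC scheme of Schildbach [1]. Each agent is assigned a straight braking trajectory, which the others can reconstruct from its state, and these trajectories are separated by bisecting planes. The main theorem of [1] states that initial feasibility implies feasibility in all later steps, and hence separation at the sampling instants.

Studt and Schildbach treat nonlinear agents [11] and limited sensing [12] by means of disjoint safe sets. Xu et al. [13] divide the gap between backup predictions among the vehicles. All of these guarantees assume that the initial state passes the test of the respective method. They do not compare that test with the viability kernel.

### D. New Contribution

The model is that of [1], with exact measurements and synchronized clocks, but with a finite sensing range.

1. Initial feasibility is replaced by centralized safety with acceleration $\alpha$ and clearance $\varepsilon$ (Theorem 12). For commonly sensed obstacles and $\varepsilon\le\rho/2$, any acceleration above $\alpha+\bar v\sqrt\alpha/(128\rho\varepsilon)^{1/4}$ suffices. The scheme stores a plan that is computed once, at the start. For arbitrary private position constraints, a memoryless variant needs $\bar v\sqrt{\alpha/(2\varepsilon)}$.
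2. For $\varepsilon\le\rho/20$ and speeds above explicit thresholds, both bounds are optimal within a factor of six in their respective constraint classes (Theorem 15).
3. The first bound has the exact leading constant as $\bar v\to\infty$ and then $\varepsilon/\rho\to0$ (Theorem 16). In this limit, one round of local communication per step gives no advantage.

The lower bounds concern worst-case constraints in three dimensions and swarms of unbounded size. Section VIII shows that the schemes of [1], [11], [12] need an acceleration quadratic in $\bar v$ to cover the same states under fast sampling.

## II. NOTATION

The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\operatorname{dist}$ is the Euclidean distance to a set. Superscripts $(m)$, $(j)$ identify agents and are dropped if only one agent is involved. The subscript $k$ denotes a time step, and $t$ denotes continuous time. Bounds on accelerations hold almost everywhere.

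## III. SWARM CONTROL PROBLEM

Agents $m=1,\dots,M$ have positions $\mathbf p^{(m)}\in\mathbb R^3$, velocities $\mathbf v^{(m)}=\dot{\mathbf p}^{(m)}$, and inputs $\mathbf a^{(m)}=\ddot{\mathbf p}^{(m)}$. A motion of the swarm is *admissible* if, at all times and for all $j\ne m$,
$$\|\mathbf a^{(m)}\|\le\bar a,\qquad \|\mathbf v^{(m)}\|\le\bar v,\qquad \mathbf p^{(m)}\in\mathbb S^{(m)},\tag{1}$$
$$\|\mathbf p^{(j)}-\mathbf p^{(m)}\|\ge2\rho .\tag{2}$$

Two classes of position constraints are considered. Under *general constraints*, $\mathbb S^{(m)}$ is any closed set, known only to agent $m$. Under *obstacle constraints*, there is one closed set $\mathbb O$, possibly empty, and
$$\mathbb S^{(m)}=\{\mathbf p:\operatorname{dist}(\mathbf p,\mathbb O)\ge\rho\}\quad\text{for all }m .$$

**Assumption 1 (Dynamics).** The model is exact and its parameters are commonly known. Inputs are constant over synchronized sampling intervals of length $\Delta t$.

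**Assumption 2 (Information).** At each sampling instant, an agent identifies the agents within distance $R$ and measures their states exactly, in a common frame. Under obstacle constraints, it also knows the part of $\mathbb O$ within distance $R$. No messages are sent.

**Definition 3 (Centralized safety).** Let $\alpha,\varepsilon>0$. An initial state is *$(\alpha,\varepsilon)$-safe* if trajectories $\mathbf q^{(m)}$ with Lipschitz velocities start from it and satisfy
$$\|\ddot{\mathbf q}^{(m)}\|\le\alpha,\qquad\|\dot{\mathbf q}^{(m)}\|\le\bar v,\qquad\|\mathbf q^{(j)}-\mathbf q^{(m)}\|\ge2(\rho+\varepsilon)$$
for all $t\ge0$, while the ball of radius $\varepsilon$ around $\mathbf q^{(m)}$ stays in $\mathbb S^{(m)}$.

The agents are not given these trajectories. The lower bounds will hold for controllers with more resources than Assumption 2 provides.

**Definition 4 (Local controller).** A *local controller* has a sampling time $\Delta t>0$ and a range $R<\infty$, both independent of $M$ and of the constraint sets. Besides its measurements, each agent may use $M$, all constraint sets, unlimited memory and computation, and shared random numbers. After each measurement, it may exchange one round of arbitrary messages with the agents within distance $R$.

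Let $\bar a^\star$ be the infimum of all $\bar a$ for which some local controller almost surely produces an admissible motion from every $(\alpha,\varepsilon)$-safe state, for all $M$ and all obstacle constraints. The results involve the scales
$$\delta_*=\sqrt{2\rho\varepsilon},\qquad T_*=\sqrt{\frac{2\delta_*}{\alpha}},\qquad\tau_*=\sqrt{\frac{2\varepsilon}{\alpha}} .$$
Note that $\bar v/(2T_*)=\bar v\sqrt\alpha/(128\rho\varepsilon)^{1/4}$.

## IV. CONTINGENCY PLAN AND SEPARATION CONSTRAINTS

### A. Contingency Plan

The agents agree offline on an integer $K\ge0$ and a gain $0<\lambda\le\min\{\bar a/\bar v,\,1/\Delta t\}$. The *contingency law* is
$$\mathbf a_k=\boldsymbol\omega_k-\lambda\mathbf v_k .\tag{3}$$
The offsets $\boldsymbol\omega_k^{(m)}$ are fixed in step $0$ and vanish for $k\ge K$. The *contingency trajectory* $\tilde{\mathbf p}_k(t)$, $t\ge0$, results from applying (3) from step $k$ onward, with $t$ measured from that step.

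For $k\ge K$, each step multiplies the velocity by $1-\lambda\Delta t$. Summing the displacements gives
$$\tilde{\mathbf p}_k(t)=\mathbf p_k+\sigma(t)\mathbf v_k,\tag{4}$$
where $\sigma$ is continuous and nondecreasing, with $\sigma(0)=0$ and limit $\tau=1/\lambda-\Delta t/2$. The function $\sigma$ is the same for all agents. Separation of two trajectories (4) is therefore the velocity obstacle condition of [9] with horizon $\tau$.

**Remark 5 (Choice of offsets).** Any $K$-step trajectory that ends at rest becomes the contingency trajectory of step $0$ by setting $\boldsymbol\omega_k=\mathbf a_k+\lambda\mathbf v_k$ along it. The braking maneuver of [1] is one possible choice. Another is constructed in Section V-B.

Suppose an agent adds a vector $\mathbf u$ to the input (3) in step $k$ and follows (3) afterwards. By linearity, it obtains the *candidate trajectory*
$$\tilde{\mathbf p}_k(t)+\varphi(t)\mathbf u,\qquad
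\varphi(t)=\begin{cases}t^2/2,&t\le\Delta t,\\ \Delta t^2/2+\Delta t\,\sigma(t-\Delta t),&t\ge\Delta t.\end{cases}\tag{5}$$
The limit of $\varphi$ is $\varphi_\infty=\Delta t/\lambda$. A candidate that respects the speed limit has length at most $\ell-\rho$, where
$$\ell=\rho+\bar v\big(\max\{K,1\}\Delta t+\tau\big).$$
Two agents are *neighbors* if their current distance is at most $2\ell$.

### B. Separation Constraints

Suppose the contingency trajectories of step $k$ are admissible. Fix an agent $m$ and a neighbor $j$, and put $\mathbf d(t)=\tilde{\mathbf p}^{(j)}_k(t)-\tilde{\mathbf p}^{(m)}_k(t)$.

For $k<K$, let $\mathbf g(t)=\mathbf d(t)/\|\mathbf d(t)\|$. For $k\ge K$, the closure of the range of $\mathbf d$ is a segment, by (4). In this case, let $\mathbf g$ be the constant unit vector pointing to the point of that segment closest to the origin. In both cases,
$$\mathbf g(t)^{\mathrm T}\mathbf d(t)\ge2\rho\qquad\forall\,t\ge0,\tag{6}$$
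and exchanging the two agents reverses the signs of $\mathbf g$ and $\mathbf d$. Agent $m$ may use half of the slack in (6):
$$\varphi(t)\,\mathbf g(t)^{\mathrm T}\mathbf u^{(m)}\le\tfrac12\mathbf g(t)^{\mathrm T}\mathbf d(t)-\rho\qquad\forall\,t\ge0 .\tag{7}$$
This constraint also applies between samples and after an agent has stopped.

**Proposition 6 (One inequality per neighbor).** *For $k\ge K$, condition (7) is equivalent to*
$$\frac{\Delta t}{\lambda}\,\mathbf g^{\mathrm T}\mathbf u^{(m)}\le\tfrac12\mathbf g^{\mathrm T}\Big(\mathbf p_k^{(j)}-\mathbf p_k^{(m)}+\tau\big(\mathbf v_k^{(j)}-\mathbf v_k^{(m)}\big)\Big)-\rho .\tag{8}$$

*Proof.* Inequality (8) is the limit of (7) as $t\to\infty$. Conversely, the right side of (7) is affine in $\sigma$ and nonnegative on $[0,\tau]$. It is thus at least $\sigma/\tau$ times the right side of (8), and it suffices to show $\varphi/\varphi_\infty\le\sigma/\tau$.

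For $t\le\Delta t$, one has $\sigma=t-\lambda t^2/2\ge t/2$, so $\varphi/\varphi_\infty\le\lambda t/2\le\sigma/\tau$. For $t\ge\Delta t$,
$$1-\frac{\varphi(t)}{\varphi_\infty}=\lambda\big(\tau-\sigma(t-\Delta t)\big),\qquad 1-\frac{\sigma(t)}\tau=\frac{1-\lambda\Delta t}{\tau}\big(\tau-\sigma(t-\Delta t)\big).$$
The claim follows from $1-\lambda\Delta t\le\lambda\tau$. ∎

## V. THE CONTROL SCHEME

### A. Finite-time Optimal Control Problem (FTOCP)

In step $k$, agent $m$ minimizes an arbitrary private cost over nominal inputs $\mathbf a_{0|k},\dots,\mathbf a_{N-1|k}$. With $\mathbf u=\mathbf a_{0|k}-\boldsymbol\omega_k+\lambda\mathbf v_k$, the constraints are:

- the nominal prediction satisfies (1) at the sampling instants;
- the candidate trajectory (5) satisfies (1) for all $t\ge0$;
- inequality (7) holds for every neighbor.

**Remark 7 (Convexity).** The FTOCP is convex if the cost and $\mathbb S^{(m)}$ are convex. Otherwise, the feasible set may be replaced by any convex subset that contains the contingency inputs. The analysis uses only feasibility of the chosen solution.

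### B. Start-up Plan

This construction is for obstacle constraints with $\varepsilon\le\rho/2$. Fix $T\in(0,T_*)$, assume $\bar a\ge\alpha+\bar v/(2T)$, and set
$$\delta=\frac{\alpha T^2}2,\qquad\gamma=\frac{\delta_*^2-\delta^2}{8\rho}>0 .$$
Choose an integer $K\ge4\delta/\gamma$, and let
$$\Delta t=\frac{2T}K,\qquad\lambda=\frac1{2T},\qquad H=\frac{4\ell(\delta+\gamma)}{\gamma},\qquad R=4H+9\ell .\tag{9}$$
The reference motion is a straight stop that takes the same time for all agents:
$$\mathbf b^{(m)}(t)=\mathbf p_0^{(m)}+\mu(t)\mathbf v_0^{(m)},\qquad\mu(t)=t-\frac{t^2}{4T},\qquad t\in[0,2T].$$

Each grid node $\boldsymbol\nu\in H\mathbb Z^3$ defines a *cell problem*. It involves the agents with $\|\mathbf p_0^{(m)}-\boldsymbol\nu\|_\infty\le H+2\ell$. Its variables are their first $K$ inputs, which generate trajectories $\mathbf f^{(m)}=\mathbf b^{(m)}+\mathbf e^{(m)}$ from the initial states. The sum of the squared input norms is minimized subject to
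$$\|\ddot{\mathbf f}^{(m)}\|\le\bar a,\quad\|\dot{\mathbf f}^{(m)}\|\le\bar v,\quad\dot{\mathbf f}^{(m)}(2T)=\mathbf 0,\quad\|\mathbf e^{(m)}\|\le\delta+\gamma,\tag{10a}$$
$$\|\mathbf f^{(j)}-\mathbf f^{(m)}\|^2-\|\mathbf e^{(j)}-\mathbf e^{(m)}\|^2\ge4(\rho+\gamma)^2,\tag{10b}$$
$$\|\mathbf f^{(m)}-\mathbf o\|^2-\|\mathbf e^{(m)}\|^2\ge\rho^2 .\tag{10c}$$
These are imposed for all $t\in[0,2T]$, all agents and pairs of the cell, and all $\mathbf o\in\mathbb O$ with $\|\mathbf o-\mathbf p_0^{(m)}\|\le\ell$.

The terms quadratic in $\mathbf e$ cancel in (10b) and (10c), so these constraints are affine. The feasible set is closed and convex. If it is nonempty, there is a unique minimizer, denoted $\mathbf f_{\boldsymbol\nu}^{(m)}=\mathbf b^{(m)}+\mathbf e^{(m)}_{\boldsymbol\nu}$.

The *start-up plan* of agent $m$ is an average over at most eight cells:
$$\bar{\mathbf f}^{(m)}=\sum_{\boldsymbol\nu}w_{\boldsymbol\nu}\big(\mathbf p_0^{(m)}\big)\,\mathbf f^{(m)}_{\boldsymbol\nu},\qquad w_{\boldsymbol\nu}(\mathbf p)=\prod_{i=1}^3\max\Big\{0,\,1-\frac{|p_i-\nu_i|}H\Big\}.\tag{11}$$
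The weights sum to one. Changing one coordinate at a time shows that
$$\sum_{\boldsymbol\nu}|w_{\boldsymbol\nu}(\mathbf p)-w_{\boldsymbol\nu}(\mathbf p')|\le\frac2H\sum_{i=1}^3|p_i-p_i'|\le\frac4H\|\mathbf p-\mathbf p'\| .\tag{12}$$

### C. Algorithm

> **In step 0, if $K>0$:** Compute the start-up plans of all agents within distance $4\ell$, and store the corresponding offsets (Remark 5).
>
> **In every step $k$:**
> 1. Construct the contingency trajectories of the agent itself and of its neighbors.
> 2. Set up (7), or (8) if $k\ge K$.
> 3. Apply the first input of a feasible solution of the FTOCP.

Agents that are neighbors in a step $k<K$ were within distance $4\ell$ in step $0$, so all required offsets are available. The plan (11) depends only on data within distance $2\sqrt3(H+\ell)+\ell$ of its owner. Hence the range in (9) suffices, and all agents that compute a given plan obtain the same result. For $K=0$, the scheme is memoryless and $R=2\ell$ suffices.

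## VI. CLOSED-LOOP ANALYSIS

The first two results carry the shift argument of [1] over to the law (3) and to continuous time.

**Lemma 8 (Collision avoidance).** *Suppose the contingency trajectories of step $k$ are admissible, and each agent selects a feasible solution of its FTOCP. Then the candidate trajectories are admissible.*

*Proof.* Condition (1) is imposed by the FTOCP. Agents that are not neighbors remain more than $2\ell-2(\ell-\rho)=2\rho$ apart. For neighbors, adding their two constraints (7) gives
$$\mathbf g^{\mathrm T}\big(\mathbf d+\varphi\,(\mathbf u^{(j)}-\mathbf u^{(m)})\big)\ge2\rho .$$
The vector in parentheses is the difference of the two candidates, and $\|\mathbf g\|=1$. ∎

**Theorem 9 (Recursive feasibility).** *If the contingency trajectories of step $0$ are admissible, then all FTOCPs are feasible in all steps, and the closed-loop motion is admissible for all $t\ge0$.*

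*Proof.* Suppose the contingency trajectories of step $k$ are admissible. Using them as nominal predictions gives $\mathbf u=\mathbf 0$, which is feasible by (6). Whichever feasible solutions are selected, the candidates are admissible by Lemma 8. Their restrictions to $[0,\Delta t]$ are the actual motion. Their remaining parts obey (3), so they are the contingency trajectories of step $k+1$. Induction completes the proof. ∎

By Remark 5, this covers every state at which the braking maneuvers of [1] are admissible, with the same $\bar a$. The next two lemmas establish the hypothesis of Theorem 9 at every $(\alpha,\varepsilon)$-safe state, in the setting of Section V-B.

**Lemma 10 (Feasibility of the cell problems).** *If the initial state is $(\alpha,\varepsilon)$-safe, then every cell problem is feasible.*

*Proof.* Take $\mathbf q$ from Definition 3 and write $\mathbf y(s)=\mathbf q(s)-\mathbf p_0-s\mathbf v_0$. On $[0,T]$, one has $\|\dot{\mathbf y}(s)\|\le\alpha s$ and $\|\mathbf y(s)\|\le\delta$. Define
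$$\mathbf P=\mathbf q\circ\mu,\qquad\mathbf E=\mathbf y\circ\mu=\mathbf P-\mathbf b .$$
On $[0,2T]$, the rate $\dot\mu$ decreases from $1$ to $0$, with $\ddot\mu=-1/(2T)$ and $\mu=T(1-\dot\mu^2)$. Thus $\mathbf P$ starts at the initial state, ends at rest, and satisfies
$$\|\dot{\mathbf P}\|\le\bar v,\qquad\|\ddot{\mathbf P}\|\le\alpha+\frac{\bar v}{2T}\le\bar a,\qquad\|\ddot{\mathbf E}\|\le\alpha\dot\mu^2+\frac\alpha2(1-\dot\mu^2)\le\alpha .$$

Let $\mathbf f(0)=\mathbf p_0$, and let $\dot{\mathbf f}$ interpolate $\dot{\mathbf P}$ linearly between the sampling instants. Then $\mathbf f$ has piecewise constant inputs, obeys the speed and acceleration limits, and ends at rest. Since $\dot{\mathbf b}$ is affine, $\dot{\mathbf f}-\dot{\mathbf P}$ equals the interpolation error of $\dot{\mathbf E}$, which is at most $\alpha\Delta t/2$. Therefore
$$\|\mathbf f-\mathbf P\|\le\alpha T\Delta t=4\delta/K\le\gamma .$$
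It follows that $\|\mathbf e\|\le\delta+\gamma$, which completes (10a).

All agents use the same $\mu$. The trajectories $\mathbf f^{(m)}$ are therefore at least $2(\rho+\varepsilon-\gamma)$ apart, and at least $\rho+\varepsilon-\gamma$ from $\mathbb O$. Both (10b) and (10c) now follow from
$$(\rho+\varepsilon-\gamma)^2-(\delta+\gamma)^2=\rho^2+8\rho\gamma+\varepsilon^2-2\gamma(\rho+\varepsilon+\delta)\ge(\rho+\gamma)^2 .$$
The last step uses $\varepsilon\le\rho/2$, $\delta\le\rho$, and $\gamma\le\varepsilon/4$. ∎

**Lemma 11 (Averaging).** *If all cell problems are feasible, then the plans (11), continued at rest, are admissible.*

*Proof.* Constraints (10a) and (10c) are convex and concern a single agent, so they hold for $\bar{\mathbf f}^{(m)}$. Each plan has length at most $2\bar vT\le\ell-\rho$. It therefore also clears the obstacle points omitted from (10c), and the plans of agents that start more than $2\ell$ away.

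Let $j$ and $m$ start within distance $2\ell$. Every cell with a positive weight for one of them involves both. Average the trajectories of $j$ with the weights of $m$:
$$\hat{\mathbf f}^{(j)}=\sum_{\boldsymbol\nu}w_{\boldsymbol\nu}\big(\mathbf p_0^{(m)}\big)\mathbf f_{\boldsymbol\nu}^{(j)} .$$
Since (10b) is affine, it holds for the pair $\hat{\mathbf f}^{(j)},\bar{\mathbf f}^{(m)}$. Hence $\|\hat{\mathbf f}^{(j)}-\bar{\mathbf f}^{(m)}\|\ge2(\rho+\gamma)$. Both sets of weights sum to one, so (10a) and (12) give
$$\|\hat{\mathbf f}^{(j)}-\bar{\mathbf f}^{(j)}\|=\Big\|\sum_{\boldsymbol\nu}\big(w_{\boldsymbol\nu}(\mathbf p_0^{(m)})-w_{\boldsymbol\nu}(\mathbf p_0^{(j)})\big)\mathbf e_{\boldsymbol\nu}^{(j)}\Big\|\le\frac{8\ell}H(\delta+\gamma)=2\gamma .$$
The triangle inequality yields (2). ∎

**Theorem 12 (Recursive feasibility from centralized safety).** *Let Assumptions 1 and 2 hold, and consider either of the following cases.*

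*(a) Obstacle constraints, $\varepsilon\le\rho/2$, and $\bar a>\alpha+\bar v/(2T_*)$. The start-up plan is used with the parameters (9), for some $T<T_*$ such that $\bar a\ge\alpha+\bar v/(2T)$.*

*(b) General constraints, $\bar a\ge\bar v/\tau_*$, and $\Delta t\le2\tau_*$. The memoryless scheme is used, with $K=0$, $\lambda=1/(\tau_*+\Delta t/2)$, and $R=2\ell$.*

*Then, for every $M$ and every $(\alpha,\varepsilon)$-safe initial state, all FTOCPs are feasible in all steps, and the closed-loop motion is admissible for all $t\ge0$. In particular, $\bar a^\star\le\alpha+\bar v/(2T_*)$ for $\varepsilon\le\rho/2$.*

*Proof.* Case (a) follows from Lemmas 10 and 11, Remark 5, and Theorem 9.

In case (b), the gain meets the conditions of Section IV-A, and $\tau=\tau_*$. The law (3) does not increase the speed, and its inputs are bounded by $\lambda\bar v\le\bar a$. By (4),
$$\big\|\tilde{\mathbf p}_0^{(m)}(t)-\mathbf q^{(m)}(\sigma(t))\big\|\le\alpha\tau_*^2/2=\varepsilon .$$
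The contingency trajectories are thus admissible, and Theorem 9 applies. ∎

**Remark 13 (Plug & play).** From step $K$ on, the scheme uses no stored data. An agent may then join whenever the trajectories (4) of the enlarged swarm are admissible. The set of states in Theorem 12(a) is guaranteed only for the common start.

## VII. OPTIMALITY OF THE ACCELERATION BOUND

### A. A Chain of Coupled Decisions

Both lower bounds use lanes $n=0,\dots,M$ parallel to the $x$-axis, with centers $(y,z)=(2n\beta,0)$. Given a speed $V$ and a number $a_0\ge\bar a$, put
$$X=\frac{V^2}{2a_0},\qquad t_0=\frac V{a_0}.$$
An agent in lane $n$ starts on the center line at $x=-(-1)^nX$, with velocity $((-1)^nV,0,0)$. Agents $1,\dots,M-1$ occupy the lanes of the same number. Agent $M$ occupies lane $0$ in *scenario $+$* and lane $M$ in *scenario $-$*. The constraint set is the same for all agents and for both scenarios.

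Let $\xi_n(t)$ be the displacement along the initial direction of travel. On $[0,t_0]$, every admissible motion satisfies
$$\dot\xi_n\ge0,\qquad\xi_n(t)\ge Vt-a_0t^2/2,\qquad\xi_n(t_0)\ge X .\tag{13}$$
Agents in adjacent lanes therefore *meet* by time $t_0$: at some instant $\xi_n+\xi_{n+1}=2X$, so their $x$-coordinates agree.

**Lemma 14 (Indistinguishability).** *Let $\beta$ and $t_0$ be independent of $M$. Suppose that in every admissible motion of either scenario:*

*(i) the agent in lane $n$ keeps $|y-2n\beta|<\beta$;*

*(ii) its trajectory on $[0,t_0]$ determines a side, $+$ or $-$, which is $+$ in lane $0$ and $-$ in lane $M$;*

*(iii) lanes $n$ and $n+1$ never have the sides $+$ and $-$, in this order.*

*Then, for large $M$, any given local controller fails with probability at least $1/2$ in one of the scenarios.*

*Proof.* Fix the random numbers and suppose both runs are admissible. By (ii) and (iii), all sides are $+$ in scenario $+$, and all are $-$ in scenario $-$.

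By (i), agents within distance $R$ are at most $\kappa=\lceil R/(2\beta)\rceil+1$ lanes apart. Each step consists of one measurement and one round of messages. By induction, an agent more than $2\kappa k$ lanes from both ends has identical inputs, states, and memory in the two runs during the first $k$ steps. For $M\ge4\kappa\lceil t_0/\Delta t\rceil+2$, the middle agent thus has the same side in both runs, a contradiction.

Hence at least one run fails for every value of the random numbers. ∎

### B. An Explicit Lower Bound

**Theorem 15 (Optimal order).** *Let $\varepsilon\le\rho/20$. Put $d=\sqrt{2\rho\varepsilon+5\varepsilon^2}$ for obstacle constraints and $d=3\varepsilon$ for general constraints. If $\bar v^2\ge\alpha d$ and*
$$\bar a\le a_0:=\frac{(\sqrt2-1)\,\bar v^2}{\bar v\sqrt{2d/\alpha}+d},\tag{14}$$
*then every local controller fails with probability at least $1/2$ from some $(\alpha,\varepsilon)$-safe state. In particular, for $\bar v\ge\alpha T_*$,*
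$$\frac{\bar v}{4T_*}\le\bar a^\star\le\alpha+\frac{\bar v}{2T_*}\le\frac{3\bar v}{2T_*}.$$
*For general constraints and $\bar v\ge2\alpha\tau_*$, an acceleration of at least $\bar v/(6\tau_*)$ is necessary.*

*Proof.* Take $\beta=\rho+\varepsilon$ and $V=\bar v$. The bound on $\varepsilon$ gives $3d\le\beta$ in both cases.

*Construction.* Call $\{|x|\le(3-2\sqrt2)X\}$ the *zone*. Let $\mathbb F$ be the closed subset of the $(x,y)$-plane that consists of:

- the lane boundaries $y=(2n\pm1)\beta$;
- the center lines $y=2n\beta$, within the zone;
- the strips $-\beta\le y\le0$ and $2M\beta\le y\le(2M+1)\beta$, within the zone.

For general constraints, let the constraint set be given by
$$|z|\le\varepsilon,\qquad\operatorname{dist}((x,y),\mathbb F)\ge2\varepsilon .\tag{15}$$
For obstacle constraints, let
$$\mathbb O=\{|z|\ge\beta\}\cup\big(\mathbb F\times\{-h,h\}\big),\qquad h=\sqrt{\rho^2-4\varepsilon^2}.$$
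A permitted position then has $|z|\le\varepsilon$, so its vertical distance to the nearer copy of $\mathbb F$ is at most $h$. Thus it satisfies (15) again.

In both cases, a point with $z=0$ and planar distance at least $d$ from $\mathbb F$ has clearance $\varepsilon$. For obstacle constraints, this follows from $d^2+h^2=\beta^2$.

*Centralized safety.* In scenario $\pm$, let all agents shift by $2d$ in the direction $\pm y$. They travel at speed $\bar v$ along two opposite circular arcs of radius $\bar v^2/\alpha\ge d$, and then continue straight. Their $y$-differences remain constant, and they stay at least $\beta-2d\ge d$ from the lane boundaries.

The first arc reaches the offset $d$ after advancing at most $\bar v\sqrt{2d/\alpha}$. By (14), the zone begins at the distance $2(\sqrt2-1)X=\bar v\sqrt{2d/\alpha}+d$ from the start. The distance to $\mathbb F$ is therefore always at least $d$, and both scenarios are $(\alpha,\varepsilon)$-safe.

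*Local failure.* Condition (i) follows from (15). By (13), the times in $[0,t_0]$ that an agent spends in the zone form a nonempty interval. On it, $|y-2n\beta|\ge2\varepsilon$. The sign of this offset defines the side, and the two strips give (ii).

At a meeting time $t$, put $\vartheta=\xi_n/(2X)\in[0,1]$ and $s=t/t_0$. Then (13) gives $\vartheta\ge s-s^2/2$, and the speed limit of the other agent gives $s\ge1-\vartheta$. Hence $\vartheta\ge(1-\vartheta^2)/2$, that is, $\vartheta\ge\sqrt2-1$. The same holds for $1-\vartheta$, so the meeting lies in the zone. With the sides $(+,-)$, the squared distance would be at most
$$(2\beta-4\varepsilon)^2+4\varepsilon^2<4\rho^2 .$$
This proves (iii), and Lemma 14 applies.

*Constants.* For obstacle constraints, $d\le\sqrt{9/8}\,\delta_*$. If $\bar v\ge\alpha T_*$, then $\bar v^2\ge\alpha d$ and the denominator in (14) is at most $1.57\,\bar vT_*$. Thus $a_0\ge\bar v/(4T_*)$. For general constraints and $\bar v\ge2\alpha\tau_*$, again $\bar v^2\ge\alpha d$, and the denominator is at most $(\sqrt3+3/4)\bar v\tau_*$. Thus $a_0\ge\bar v/(6\tau_*)$. ∎

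### C. The Exact Constant

The preceding construction loses a constant factor because agents can shift their meeting point by braking unequally. The next one makes a wrong pair of sides collide wherever the meeting occurs. Each agent chooses its side in an almost vertical slit, which leaves almost no room to evade a neighbor. The slit is tilted toward the neighbors only after the choice has been made.

**Theorem 16 (Optimal constant).** *For every $\eta\in(0,1/50]$ there is $c_\eta>0$ with the following property. If $\varepsilon\le c_\eta\rho$, and $\bar v$ is sufficiently large in terms of $\eta,\varepsilon,\rho,\alpha$, then*
$$\frac1{(1+\eta)^3}\,\frac{\bar v}{2T_*}\le\bar a^\star\le\alpha+\frac{\bar v}{2T_*}.$$
*Consequently, as $\bar v\to\infty$ and then $\varepsilon/\rho\to0$,*
$$\bar a^\star=(1+o(1))\,\frac{\bar v\sqrt\alpha}{(128\rho\varepsilon)^{1/4}} .$$

*Proof.* The upper bound is Theorem 12. Below, $\varepsilon/\rho$ is taken small in terms of $\eta$ alone. This makes both $\varepsilon/\delta_*$ and $\delta_*/\rho$ as small as required. Set
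$$\beta=\rho+(1+\eta)\varepsilon,\quad T_1=(1+\eta)T_*,\quad T_2=(1+\eta)T_1,\quad V=\frac{\bar v}{1+\eta},\quad a_0=\frac V{2T_2},$$
and suppose $\bar a\le a_0$. Then $X=VT_2$. Parameterize each lane by $\theta=\xi/V\in\mathbb R$, and measure cross-sectional positions $(y,z)$ from its center.

*Construction.* Let $r$ be the $C^1$ function that vanishes for $\theta\le0$ and has second derivative $\alpha/(1+\eta)$ on $(0,T_1)$, the opposite value on $(T_1,2T_1)$, and zero afterwards. It is nondecreasing, with $r(T_1)=(1+\eta)\delta_*$ and final value $2r(T_1)$. Define
$$\mathbf c(\theta)=\big(\eta^5r(\theta)+\eta\,r(\theta-T_1),\ r(\theta)\big).$$
Then $\|\mathbf c''\|\le\alpha$ and $\|\mathbf c\|\le3\delta_*$.

Let $\psi(\theta)$ be the angle of $\mathbf c$ from the $z$-axis, extended by its constant initial value to $\theta\le0$. It is continuous, with $\eta^5\le\tan\psi\le2\eta$, and
$$\sin\psi\le\eta^5\quad\text{for }\theta\le T_1,\qquad\sin\psi\ge\eta^3/3\quad\text{for }\theta\ge T_2 .\tag{16}$$
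The second bound holds because $r(\theta-T_1)/r(\theta)\ge\eta^2/2$ for $\theta\ge T_2$.

Put $\mathbf n_1=(\sin\psi,\cos\psi)$, $\mathbf n_2=(\cos\psi,-\sin\psi)$, and $h=\sqrt{\rho^2-\eta^2\delta_*^2}$. The set $\mathbb O$ consists of curves. In the cross-section of a lane at $\theta$, they pass through the following points:

- the *stops* $\pm(\beta+3\delta_*)\mathbf n_1$ and the *guides* $\pm\beta\mathbf n_2$;
- the *dividers* $\pm h\mathbf n_2$, only for $\theta\ge T_1$;
- one *blocker*, $-\beta\mathbf n_1$ in lane $0$ and $+\beta\mathbf n_1$ in lane $M$.

*Centralized safety.* In scenario $\pm$, let every agent follow $\theta=t$ with the offset $\pm\mathbf c(t)$. The acceleration is at most $\alpha$, and the agents remain at least $2\beta$ apart. With $G=\max\|\mathbf c'\|$, the speed is at most $\sqrt{V^2+G^2}$, which is below $\bar v$ for large $\bar v$.

Every obstacle point of a lane has $|y|\le\beta-3\delta_*$, because $\eta^5\le\tan\psi\le2\eta$ and $\delta_*/\rho$ is small. It is thus at least $\beta$ from the agents in other lanes.

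Now let $\mathbf o$ be an obstacle point in the agent's own lane, at the parameter $\theta$. Since $\mathbf c=\|\mathbf c\|\mathbf n_1$, one has $\|\pm\mathbf c(\theta)-\mathbf o\|\ge\beta$. This is immediate for the stops, the guides, and the blocker of the occupied end lane. For the dividers, it follows from
$$h^2+(1+\eta)^2\delta_*^2=\rho^2+2(1+2\eta)\rho\varepsilon\ge\beta^2 .$$
If $D$ is the distance in $\mathbb R^3$ between this point and the agent at time $t$, the Cauchy–Schwarz inequality gives
$$\beta\le\|\pm\mathbf c(t)-\mathbf o\|+G|t-\theta|\le D\sqrt{1+G^2/V^2}.$$
For large $\bar v$, it follows that $D\ge\rho+\varepsilon$. Both scenarios are $(\alpha,\varepsilon)$-safe.

*Confinement.* Consider any admissible motion, and write an agent's offset as $s_1\mathbf n_1+s_2\mathbf n_2$. The pair $(s_1,s_2)$ starts at zero and cannot reach the boundary of the rectangle
$$|s_1|\le4\delta_*,\qquad|s_2|\le20\varepsilon .$$
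Indeed, where $|s_1|=4\delta_*$, the squared distance to a stop is at most $(\beta-\delta_*)^2+400\varepsilon^2<\rho^2$. Where $|s_2|=20\varepsilon$, the squared distance to a guide is at most $(\rho-18\varepsilon)^2+32\rho\varepsilon<\rho^2$. The offset therefore has norm at most $5\delta_*$, which proves (i).

*Sides.* For $\theta\ge T_1$, the dividers enforce $s_1^2+(h-|s_2|)^2\ge\rho^2$, so $|s_1|\ge\eta\delta_*$. By (13), each agent enters this region and remains in it until $t_0$. The sign of $s_1$ there defines its side. The wrong side in lane $0$ or $M$ would give a squared distance to the blocker of at most $(\beta-\eta\delta_*)^2+400\varepsilon^2<\rho^2$. This proves (ii).

*Collision.* The lateral offset is $y=s_1\sin\psi+s_2\cos\psi$. By (16), an agent with side $+$ satisfies, on $[0,t_0]$,
$$y\ge-4\eta^5\delta_*-20\varepsilon\quad\text{always},\qquad y\ge\tfrac13\eta^4\delta_*-20\varepsilon\quad\text{if }\theta\ge T_2 .$$
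The mirrored bounds hold for side $-$. When two adjacent agents meet, their parameters sum to $2T_2$, so at least one has $\theta\ge T_2$. Since $\eta^4/3-4\eta^5\ge\eta^4/4$, the sides $(+,-)$ would give a squared distance of at most
$$\big(2\rho+44\varepsilon-\tfrac14\eta^4\delta_*\big)^2+100\delta_*^2=4\rho^2-\eta^4\rho\delta_*+O(\rho\varepsilon),$$
with an absolute implied constant. This is below $4\rho^2$ when $\varepsilon/\delta_*$ is small, which proves (iii).

Lemma 14 now gives $\bar a^\star\ge a_0=\bar v/(2(1+\eta)^3T_*)$. ∎

## VIII. EXAMPLES

The following two-agent states lie in free space. They are $(\alpha,\varepsilon)$-safe for every $\alpha$, because constant velocities preserve a distance of at least $2(\rho+\varepsilon)$. Assume $\varepsilon\le\rho/2$.

### A. Straight Braking

Let $\bar a<\bar v^2/(16\varepsilon)$, and choose $v\le\bar v$ such that $D=v^2/(2\bar a)$ lies in $(8\varepsilon,8\rho)$. Agent 1 starts at $(0,-\sqrt3D/2,0)$ with velocity $(v/2,\sqrt3v/2,0)$. Agent 2 starts at $(2\rho+2\varepsilon,0,0)$ with velocity $(v/2,0,0)$.

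As $\Delta t\to0$, the stopping points prescribed in [1] approach the mutual distance $2\rho+2\varepsilon-D/4<2\rho$. The bisecting plane thus requires agent 1 to shift its stopping point by an amount bounded away from zero. Its first input and its choice of horizon shift the contingency trajectory by only $O(\Delta t)$. Hence the FTOCP of [1] is infeasible for all small $\Delta t$.

### B. Disjoint Safe Sets

Let two agents travel in single file at speed $\bar v$ and distance $2(\rho+\varepsilon)$. At time $4\varepsilon/\bar v$, the follower is within
$$2\rho-2\varepsilon+8\bar a\varepsilon^2/\bar v^2$$
of the leader's initial position, whatever its inputs are. If $\bar a<\bar v^2/(4\varepsilon)$, this is less than $2\rho$. For small $\Delta t$, no disjoint sets can then contain the two bodies along their contingency trajectories, as [11] and [12] require.

### C. Discussion

The table evaluates the bounds for $\rho=1\,\mathrm m$, $\varepsilon=0.05\,\mathrm m$, $\alpha=1\,\mathrm{m/s^2}$, and $\bar v=10\,\mathrm{m/s}$. It lists the acceleration needed to cover all $(\alpha,\varepsilon)$-safe states under obstacle constraints.

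| Scheme | Acceleration in $\mathrm{m/s^2}$ |
|---|---|
| Disjoint safe sets [11], [12], fast sampling | at least 500 |
| CMC [1], fast sampling | at least 125 |
| Memoryless scheme, Theorem 12(b) | 31.7 suffices |
| Scheme with start-up plan, Theorem 12(a) | 7.29 suffices |
| Any local controller, Theorem 15 | at least 4.85 |

The start-up plan is demanding in other respects. Its cell problems have infinitely many affine constraints, and both the sampling rate and the range in (9) diverge as $T\to T_*$. These quantities have not been optimized.

## IX. CONCLUSION

For double integrators with exact local measurements, the recursive feasibility of contingency control extends to every initial state that is safe for a centralized controller with a clearance. The price is an acceleration that grows linearly with the speed limit. For worst-case obstacles in three dimensions, at high speed and small clearance, no local controller achieves a smaller leading constant.

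The lower bounds rely on position constraints, and the optimal acceleration in free space remains open. It is also open whether a memoryless scheme can attain the bound of Theorem 12(a). Measurement errors, asynchronous clocks, and deadlocks are not addressed here.
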